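# The Value of Communication in Goal-Oriented Decentralized Control: Polylogarithmic Bounds for Independent Agents with Subadditive Goal Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperating agents can achieve more when they communicate. We bound this advantage for finite-horizon processes with independent transitions and observations, in which the joint reward depends only on the final state. Suppose there are $n\ge2$ agents, with at most $m$ local states each and $N$ in total.

If a communicating team can reach a set of goal states with probability at least $e^{-n}$, then a silent team can bring an expected $\Omega((\log\log m/\log m)^2)$ fraction of its members to their places in a single goal state. The goal set is arbitrary, and the fraction is optimal up to a constant when $n\ge\ln^2 m$.

If the goal reward is monotone and subadditive, communication increases its optimal expectation by a factor of at most $O(\log n\,(\log N/\log\log N)^2)$. The silent team can also preserve the expected cost of every agent. We construct two-step problems in which the factor is $\Omega((\log N/\log\log N)^3)$, so the worst case is $(\log N)^{3-o(1)}$.

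Neither guarantee depends on the horizon. Both fail when a common uncontrollable feature affects the agents' transitions.

## 1. Introduction

Decentralized Markov decision processes describe teams whose members share an objective but act on private information. Planning for such teams is NEXP-complete in general (Bernstein, Givan, Immerman, & Zilberstein, 2002). Much attention has therefore gone to teams whose members move and sense independently and are coupled only by their reward. Consider a fleet of underwater vehicles that must surface in one of many acceptable formations. Each vehicle suffers its own navigation errors. With a working link, the fleet can revise its choice of formation after every error. Without one, each vehicle has only its own observations and the plan made before launch. A designer needs to know how much is lost by giving up the link.

Goldman and Zilberstein (2004) classified decentralized problems by independence, goal orientation and the means of sharing information. They posed the trade-off between the cost of communication and the value of the information it carries, and they left processes with common uncontrollable features as an open class. Later work developed methods for deciding when to communicate (Goldman & Zilberstein, 2008; Becker, Carlin, Lesser, & Zilberstein, 2009). The value under free communication also became a standard upper bound in planning (Oliehoek, Spaan, & Vlassis, 2008). Approximation guarantees have been obtained for submodular rewards (Kumar, Varakantham, & Kumar, 2017; Chen et al., 2026). However, rewards for agreement, such as the size of the largest group that meets, are not submodular.

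The closest quantitative results concern stochastic probing, where one decision-maker inspects some of $N$ independent random elements. Gupta, Nagarajan, and Singla (2017) conjectured that adaptivity is worth only a polylogarithmic factor for XOS objectives, that is, maxima of nonnegative additive functions. Li, Liu, and Zhang (2025) proved an $O(\log^2N)$ bound for these objectives. For Bernoulli elements they also proved $O(\log^3N)$ for subadditive objectives, and $\Theta(\log N/\log\log N)$ for XOS objectives with 0/1 weights. Rubinstein and Singla (2026) obtained lower bounds from layered trees in which the valuable decisions come first.

These results do not cover teams of Markov processes. A probed element is revealed all at once, so a nonadaptive policy can copy the decisions of an imagined run. An agent alternates between decisions and chance outcomes over an arbitrarily long horizon, and the other agents react to each outcome. Its first departure from an imagined run can invalidate the rest of that run. Our lower bound shows that the difference is real: it uses an XOS reward and exceeds the $O(\log^2N)$ bound for probing.

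We show that communication nevertheless has only polylogarithmic value when the agents are independent and the joint reward is a monotone subadditive function of the final state. Section 2 presents the model. Section 3 converts an arbitrary communicating policy into a silent one. Section 4 derives guarantees for arbitrary goal sets and for subadditive goal rewards. Section 5 shows that the first guarantee is tight for teams that are not too small, that the second is tight within a factor of $\log\log N$, and that a common feature acting on the transitions destroys both.

## 2. The Model

There are $n\ge 2$ agents and a finite horizon $T$. Agent $i$ has finite sets of local states $S_i$, actions $A_i$ and observations $\Omega_i$, and a fixed initial state.

**Definition 1 (Independent Transitions and Observations)** *A process has independent transitions and observations if, at every step, the agents' new local states and observations are drawn independently, those of agent $i$ from a distribution $P_i(s_i',o_i\mid s_i,a_i)$.*

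We assume this property everywhere except in Section 5.2. Local states may be hidden, as in a Dec-POMDP. When each agent observes its local state, the process is a Dec-MDP. We include the final local state in each agent's last observation. This changes nothing, because no action follows it.

We take the sets $S_i$ to be disjoint and write $\mathcal S=\bigcup_iS_i$ and $N=|\mathcal S|$. The number $m$ is an upper bound on every $|S_i|$. A *partial state* is a vector $y$ with $y_i\in S_i\cup\{\bot\}$. We identify global and partial states with the subsets of $\mathcal S$ formed by their entries other than $\bot$.

### 2.1 Information Sharing

We compare the two extremes of direct communication.

**Definition 2 (Communicating and Silent Policies)** *A communicating policy chooses each joint action, possibly at random, from the past actions and observations of all the agents. In a deterministic silent policy, each agent's action is a function of its own past observations. A silent policy is a probability distribution over deterministic silent policies, sampled before execution.*

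A communicating policy can reproduce the behavior of any protocol, in any language, without paying for messages. Our upper bounds therefore also apply to costly, delayed or unreliable communication. Random choices made by silent agents, whether private or shared, can all be drawn in advance.

**Definition 3 (Faithful Policy)** *A silent policy is faithful to a communicating policy $\pi$ if each agent's sequence of actions and observations has the same distribution under both policies.*

In particular, a faithful policy preserves the distribution of every agent's action costs.

### 2.2 Goal-oriented Behavior

The agents may pay for their own actions. At time $T$ the team receives a joint reward that depends on the final global state.

If this reward is paid only when every agent is in place, communication can be very valuable. Suppose one agent lands on a uniformly random site out of $q$, and a second must choose the same site. Communication raises the probability of success from $1/q$ to $1$. We therefore study objectives that give credit for partial success.

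**Definition 4 (Quorum)** *Let $G$ be any nonempty set of global goal states. The quorum of a global state $x$ is*
$$M_G(x)=\max_{g\in G}|\{i:x_i=g_i\}|.$$

In the fleet example, this is the largest number of vehicles that are correctly placed for one and the same formation. In a meeting problem, it is the size of the largest gathering.

**Definition 5 (Subadditive Goal Reward)** *A subadditive goal reward is a function $F:2^{\mathcal S}\to\mathbb R_{\ge0}$ that is monotone under inclusion and satisfies $F(B\cup B')\le F(B)+F(B')$. A team that finishes in state $x$ receives $F(x)$.*

This class contains quorums, weighted quorums and nonnegative monotone submodular functions. It is closed under sums and maxima.

## 3. From Communicating Policies to Silent Policies

Fix a communicating policy $\pi$. We construct a silent policy whose final state can be coupled with that of $\pi$ so that the two overlap substantially. The coupling is used only in the analysis.

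Entropy $H$ and mutual information $I$ are measured in nats. A random subset $B$ of $\mathcal S$ with mean size $b>0$ satisfies
$$H(B)\le\sum_{s\in\mathcal S}\Pr(s\in B)\ln\frac{e}{\Pr(s\in B)}\le b\ln\frac{eN}{b},\tag{1}$$
by subadditivity of entropy and concavity. We also use the function
$$\varphi(\lambda)=\ln\lambda-1+1/\lambda\qquad(\lambda>0).$$
It is nonnegative, decreases on $(0,1]$, and satisfies $\max(0,\ln\lambda)\le1+\varphi(\lambda)$.

### 3.1 Steering a Single Agent

We represent the executions of $\pi$ by a tree. Each time step occupies $n+1$ levels. The first records the joint action, and the others record the observations of agents $1,\dots,n$ in turn. Agent $i$ *owns* the levels that record its observations. We keep only nodes of positive probability.

A leaf $\omega$ is a *run*, $\omega_\ell$ is its ancestor at level $\ell$, and $X=X(\omega)$ is its final state. We write $P(h)$ for the probability that $\pi$ reaches node $h$, and $P(h'\mid h)$ for the probability of moving on to the child $h'$.

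At a level owned by $i$, the distribution $P(\cdot\mid h)$ is the one determined by agent $i$'s own actions and observations. Indeed, the probability of a history together with its hidden states is a product of one factor per agent and of policy factors that involve no hidden state.

Consequently, agent $i$ can walk down the tree alone. At its own levels, it executes the action recorded for it and follows its real observation. At all other levels, it chooses a child however it likes. Every such walk is a local policy, and the agent's real history is its part of the resulting leaf.

Let $R$ be a set of runs with $\theta=P(R)>0$. For the rest of this section, we work on a finite probability space on which $\omega$ has distribution $P(\cdot\mid R)$. We extend this space when necessary.

For a random variable $W$ on this space, let $P_w$ be the distribution of the run given $W=w$. Define
$$I_i(W)=\sum_{\ell\text{ owned by }i}\mathbb E\ln\frac{P_W(\omega_\ell\mid\omega_{\ell-1})}{P(\omega_\ell\mid\omega_{\ell-1})}.$$
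This measures how far conditioning distorts the chance outcomes of agent $i$.

If $W$ is a function of $W'$, then $I_i(W)\le I_i(W')$, since the difference is a sum of conditional mutual informations. Moreover, the term for any level is an average relative entropy, and hence nonnegative. Summing over all levels gives
$$\sum_iI_i(W)\le\mathbb E\ln\frac{P_W(\omega)}{P(\omega)}=I(W;\omega)+\ln\frac1\theta\le H(W)+\ln\frac1\theta.\tag{2}$$
This inequality is the reason the horizon does not appear in our bounds.

Simulating a conditioned process and dividing the relative entropy among its coordinates is an idea from parallel repetition (Raz, 1998; Chung & Pass, 2015). The next lemma gives a version that remains useful for rare events and preserves the agent's marginal behavior.

**Lemma 1** *For every agent $i$ and random variable $W$, there are walks $\delta_i^w$ for agent $i$, with leaf distributions $Q_w$, and numbers $\kappa(w,\omega)\in(0,1]$, defined when $P_w(\omega)>0$, such that:*

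1. *$Q_w(\omega)\ge\kappa(w,\omega)P_w(\omega)$.*
2. *If $\theta=1$, then $\sum_w\Pr(W=w)\,Q_w=P$.*
3. *For every event $\mathcal E$,*
$$\mathbb E\left[\mathbf 1_{\mathcal E}\ln\frac1{\kappa(W,\omega)}\right]\le2\Pr(\mathcal E)+3I_i(W).$$

**Proof.** Along a path of positive $P_w$-probability, put
$$\Lambda_\ell=\prod_{\substack{j\le\ell\\ j\text{ owned by }i}}\frac{P_w(\omega_j\mid\omega_{j-1})}{P(\omega_j\mid\omega_{j-1})},\qquad\sigma_\ell=\min_{0\le j\le\ell}\Lambda_j .$$
Thus $\Lambda_0=\sigma_0=1$. Let $\Lambda$ and $\sigma$ be the values at the leaf, and set $\kappa=\sigma/\Lambda$.

The walk $\delta_i^w$ begins *on course*. While on course, it chooses children according to $P_w$ at the levels that $i$ does not own. At an owned level $\ell$, it follows the real observation and remains on course with probability $\sigma_\ell/\sigma_{\ell-1}$. If the new node has $P_w$-probability zero, the walk goes off course. A walk that is off course stays so.

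Multiplying these probabilities shows that the walk reaches a node $h$ at level $\ell$ on course with probability
$$\alpha_w(h)=P_w(h)\,\sigma_\ell/\Lambda_\ell\le P_w(h),$$
where $\alpha_w(h)=0$ if $P_w(h)=0$. This proves the first claim, whatever the walk does off course.

To define the behavior off course, let
$$\rho(h)=\sum_w\Pr(W=w)\bigl(P_w(h)-\alpha_w(h)\bigr)\ge0.$$
If $i$ does not own the level below $h$, then $\sigma$ and $\Lambda$ do not change at that level. The values $\rho(h')$ at the children of $h$ then sum to $\rho(h)$. An off-course walk chooses $h'$ with probability $\rho(h')/\rho(h)$, or arbitrarily if $\rho(h)=0$.

Suppose $\theta=1$, and average over $w$. We show by induction that every node $h$ is reached with probability $P(h)$. At an owned level this is immediate. At any other level, the induction hypothesis says that $h$ is reached off course with probability $\rho(h)$. Its child $h'$ is therefore reached off course with probability $\rho(h')$, and on course with probability $P(h')-\rho(h')$. This proves the second claim.

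For the third claim, evaluate $\Lambda_\ell$ at $(W,\omega)$. With respect to the filtration generated by $(W,\omega_\ell)$, the process $\ln\Lambda_\ell$ is a submartingale with final expectation $I_i(W)$. The process $1/\Lambda_\ell$ is a supermartingale starting at $1$. Hence every stopping time $\tau$ satisfies
$$\mathbb E\,\varphi(\Lambda_\tau)\le I_i(W).$$
Stopping at the leaf gives $\mathbb E[\mathbf 1_{\mathcal E}\ln\Lambda]\le\Pr(\mathcal E)+I_i(W)$.

Next, for $t>0$, stop when $\Lambda_\ell\le e^{-t}$ first holds, or at the leaf if it never does. Since $\varphi(e^{-t})=e^t-1-t\ge t^2/2$, we obtain $\Pr(\ln(1/\sigma)\ge t)\le2I_i(W)/t^2$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}\ln(1/\sigma)]\le\Pr(\mathcal E)+\int_1^\infty\frac{2I_i(W)}{t^2}\,dt=\Pr(\mathcal E)+2I_i(W).$$
Adding the two estimates completes the proof. □

### 3.2 Ordering the Agents

Under $\pi$, every agent may react to every other. We now erase part of the final state, so that each remaining entry could have been produced by an agent that knew only the preceding entries.

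Let $U$ be any random set of agents on our probability space, with $k=\mathbb E|U|>0$. These are the agents whose final states we wish to reproduce.

**Lemma 2** *There is a random partial state $Y$ with the following properties, where $\delta_i^w$ denotes the walk of Lemma 1 for $W=Y_{<i}$.*

1. *If $Y_i\ne\bot$, then $i\in U$ and $Y_i=X_i$.*
2. *For $s\in S_i$, the walk $\delta_i^w$ ends in $s$ with probability at least $\Pr(Y_i=s\mid Y_{<i}=w)$.*
3. *The mean $k_1=\mathbb E|Y|$ is positive and satisfies*
$$k\ln\frac{k}{k_1}\le2k+3\ln\frac1\theta+3k_1\ln\frac{eN}{k_1}.$$

**Proof.** We define $Y_1,\dots,Y_n$ in order. Once $Y_{<i}$ is defined, apply Lemma 1 with $W=Y_{<i}$, and write $\kappa_i=\kappa(Y_{<i},\omega)$. Using a fresh coin, set $Y_i=X_i$ with probability $\mathbf 1_{i\in U}\,\kappa_i$. Otherwise set $Y_i=\bot$.

The first property is immediate. The second follows from
$$\Pr(Y_i=s\mid Y_{<i}=w)\le\sum_{\omega:X_i(\omega)=s}\kappa(w,\omega)P_w(\omega)\le Q_w(X_i=s).$$

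For the third, note that $k_1=\sum_i\mathbb E[\mathbf 1_{i\in U}\kappa_i]>0$. Jensen's inequality and Lemma 1 give
$$k\ln\frac k{k_1}\le\sum_i\mathbb E\left[\mathbf 1_{i\in U}\ln\frac1{\kappa_i}\right]\le2k+3\sum_iI_i(Y_{<i})\le2k+3\sum_iI_i(Y).$$
Now apply (2) and then (1). □

### 3.3 Removing the Remaining Dependence

A silent agent cannot see the preceding entries, but the team can imagine them in advance.

**Definition 6 (Decoupled Copy)** *Let $Y$ be a random partial state, and let $p(\cdot\mid h)$ be the distribution of $Y_i$ given $Y_{<i}=h$. Draw $\tilde Y$ with the distribution of $Y$. Given $\tilde Y$, draw $Z_i'$ from $p(\cdot\mid\tilde Y_{<i})$, independently for each $i$. We call $Z'$ a decoupled copy of $Y$.*

This is the decoupled tangent sequence of probability theory (Kwapień & Woyczyński, 1992). The next lemma is a counterpart, in the form of a coupling, of the bound of Li et al. (2025) for 0/1 weights.

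**Lemma 3** *Let $Y$ be a random partial state with $k_1=\mathbb E|Y|>0$. There are a coupling of $Y$ with a decoupled copy $Z'$ and a number $b$ such that $0<b\le\mathbb E|Y\cap Z'|$ and*
$$k_1\ln\frac{k_1}{b}\le k_1+b\ln\frac{eN}b.$$

**Proof.** For each prefix $h$ of length $i-1$ and positive probability, we construct a distribution $\Gamma_h$ on triples $(Y_{\ge i},Z'_{\ge i},B)$ with three properties:

- The first component has the distribution of $Y_{\ge i}$ given $Y_{<i}=h$.
- The second has the distribution of $Z'_{\ge i}$ given $\tilde Y_{<i}=h$.
- The set $B$ is contained in both.

For prefixes of length $n$, all three components are empty. For a shorter prefix $h$, proceed as follows.

1. Draw $\tilde y$ from $p(\cdot\mid h)$, and then draw $(Y^\circ,Z^\circ,B^\circ)$ from $\Gamma_{h\tilde y}$. Let $p(\cdot\mid h,D)$ denote the conditional distribution of $\tilde y$ given $B^\circ=D$.
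2. With fresh randomness, draw $(y,z)$ from a maximal coupling of $p(\cdot\mid h,B^\circ)$ and $p(\cdot\mid h)$. Thus $y=z=s$ with probability $\min\{p(s\mid h,B^\circ),p(s\mid h)\}$.
3. Draw $Y^*$ as the first component of $\Gamma_{hy}$, conditioned on the third component being $B^\circ$. This condition has positive probability because $p(y\mid h,B^\circ)>0$.
4. Return $(y,Y^*)$, $(z,Z^\circ)$ and the set $B^\circ$, with $z$ added to the set if $y=z\ne\bot$.

The triple $(y,B^\circ,Y^*)$ has the same distribution as $(\tilde y,B^\circ,Y^\circ)$. This gives the first property and shows that $B^\circ\subseteq Y^*$. The variable $z$ has distribution $p(\cdot\mid h)$ and is independent of everything drawn in step 1, which gives the second property. The third follows from step 4.

Run this procedure from the empty prefix. Let $B$ be the returned set and $b=\mathbb E|B|$. The values $\tilde y$ drawn in the nested executions of step 1 form a sequence $\tilde Y$ distributed as $Y$. At stage $i$, the set $B^\circ$ equals $B_{>i}=B\cap\bigcup_{j>i}S_j$. Define
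$$\mu(i,h,s,D)=\Pr(\tilde Y_{<i}=h,\ \tilde Y_i=s,\ B_{>i}=D),$$
$$\nu(i,h,s,D)=\Pr(\tilde Y_{<i}=h,\ B_{>i}=D)\,p(s\mid h).$$
All sums below range over tuples with $\mu>0$, for which also $\nu>0$. By step 2,
$$b=\sum_{s\ne\bot}\min(\mu,\nu)>0,\qquad\text{while}\qquad k_1=\sum_{s\ne\bot}\mu.$$

Since $\sum\nu\le n=\sum\mu$, and $B_{>i}$ is a function of $B$, the chain rule gives
$$\sum\mu\,\varphi(\mu/\nu)\le\sum\mu\ln\frac\mu\nu=\sum_iI(\tilde Y_i;B_{>i}\mid\tilde Y_{<i})\le I(\tilde Y;B)\le H(B).$$
Finally, $\min(\mu,\nu)\ge\mu\exp(-1-\varphi(\mu/\nu))$. Jensen's inequality over the tuples with $s\ne\bot$, together with $\varphi\ge0$, yields
$$b\ge k_1\exp\bigl(-1-H(B)/k_1\bigr).$$
The claim follows from (1). □

We can now combine the three steps. For $L\ge3$, put
$$\beta(L)=\left(\frac{\ln L}{e^7L}\right)^2.$$

**Lemma 4** *Suppose $\theta\ge e^{-k}$ and $L\ge3+\ln(N/k)$. There is a silent policy whose final state $Z$ can be coupled with $(\omega,U)$ so that*
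$$\mathbb E\,|\{i\in U:Z_i=X_i\}|\ge\beta(L)\,k.$$
*If $\theta=1$, the policy is faithful to $\pi$.*

**Proof.** Take $Y$ from Lemma 2. Before execution, the team draws $\tilde Y$ with the distribution of $Y$. Agent $i$ then follows $\delta_i^w$ with $w=\tilde Y_{<i}$, using private coins. When $\theta=1$, this policy is faithful by the second claim of Lemma 1.

Given $\tilde Y$, the final states $Z_i$ are independent. By the second property in Lemma 2, we can erase them independently, with probabilities depending on $\tilde Y_{<i}$ and $Z_i$, to obtain a decoupled copy $Z'\subseteq Z$ of $Y$.

To couple $Z$ with $(\omega,U,Y)$, first draw $Z'$ given $Y$ according to Lemma 3. Then draw $Z$ from its conditional distribution given $Z'$. Every element of $Y\cap Z'$ belongs to an agent $i\in U$ with $Z_i=X_i$. It therefore suffices to show that $b\ge\beta(L)k$.

We have $L\ge3$ because $k\le N$. For $\varepsilon\in(0,1]$,
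$$\ln(1/\varepsilon)\le7+3\varepsilon L\quad\Longrightarrow\quad\varepsilon\ge\frac{\ln L}{e^7L}.\tag{3}$$
Indeed, a smaller $\varepsilon$ would give
$$\ln(1/\varepsilon)>7+\ln L-\ln\ln L\ge7+(1-1/e)\ln L>7+3\varepsilon L.$$

Let $\varepsilon=k_1/k$ and $\eta=b/k_1$, both of which lie in $(0,1]$. We use $\ln(eN/k)\le L-2$ and $t\ln(1/t)\le1/e$. Lemma 2 gives
$$\ln(1/\varepsilon)\le5+3\varepsilon\bigl(L-2+\ln(1/\varepsilon)\bigr)\le7+3\varepsilon L.$$
Thus (3) applies to $\varepsilon$, and in particular $\ln(1/\varepsilon)\le7+\ln L$. Lemma 3 then gives
$$\ln(1/\eta)\le1+\eta\bigl(L-2+\ln(1/\varepsilon)+\ln(1/\eta)\bigr)\le7+2\eta L.$$
So (3) applies to $\eta$ as well, and $b=\varepsilon\eta k\ge\beta(L)k$. □

## 4. The Value of Communication: Upper Bounds

### 4.1 Arbitrary Goal Sets

The first theorem assumes no structure in the goal set. It applies even when the communicating team succeeds only with exponentially small probability.

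**Theorem 1** *Consider a process with independent transitions and observations and any goal set $G$. Let $\beta=\beta(3+\ln m)$. If some communicating policy finishes in $G$ with probability at least $e^{-n}$, then some deterministic silent policy has a final state $Z$ with*
$$\mathbb E\,M_G(Z)\ge\beta n=\Omega\left(n\left(\frac{\log\log m}{\log m}\right)^2\right).$$
*Moreover, $\Pr(M_G(Z)\le\beta n/2)\le e^{-\beta n/8}$.*

**Proof.** Apply Lemma 4 with $R$ the set of runs that finish in $G$ and $U$ the set of all agents. Then $k=n$ and $N/k\le m$. In the resulting coupling, $X$ always belongs to $G$, so $M_G(Z)\ge|X\cap Z|$. This proves the bound on the expectation for a silent policy, and hence for one of the deterministic policies in its support.

Under that deterministic policy, the $Z_i$ are independent. We use the following inequality of Boucheron, Lugosi, and Massart (2000). Let $M\ge0$ be a function of independent variables, and let $M^{(i)}$ be functions that do not depend on the $i$-th variable. If $0\le M-M^{(i)}\le1$ and $\sum_i(M-M^{(i)})\le M$, then
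$$\Pr(M\le\mathbb EM-t)\le\exp\bigl(-t^2/(2\,\mathbb EM)\bigr)\qquad(0<t\le \mathbb EM).$$
Let $M=M_G(Z)$, and let $M^{(i)}$ be the quorum computed without agent $i$. The conditions hold, since only agents in a fixed largest quorum can have $M^{(i)}<M$. Take $t=\mathbb EM/2$. □

### 4.2 Subadditive Goal Rewards

Repeated use of Lemma 4 covers almost all of the communicating team's final state by the final states of a few silent teams. The resulting policy does not depend on the reward.

**Theorem 2** *Consider a process with independent transitions and observations, and let*
$$K=\left\lceil\frac{\ln n}{\beta(3+\ln N)}\right\rceil+4=O\left(\log n\left(\frac{\log N}{\log\log N}\right)^2\right).$$
*For every communicating policy $\pi$, with final state $X$, there is a silent policy faithful to $\pi$ whose final state $Z$ satisfies*
$$\mathbb E\,F(X)\le K\;\mathbb E\,F(Z)$$
*for all subadditive goal rewards $F$ simultaneously.*

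**Proof.** Let $R$ contain all runs, and let $U_0$ contain all agents. As long as $\mathbb E|U_{j-1}|>1$, apply Lemma 4 to $U_{j-1}$ with $L=3+\ln N$. This gives a faithful silent policy whose final state $Z^j$ is coupled with the variables defined so far. Put
$$U_j=\{i\in U_{j-1}:Z_i^j\ne X_i\}.$$
Since $\mathbb E|U_j|\le n(1-\beta(L))^j$, the process stops after $r\le K-4$ rounds. Monotonicity and subadditivity give
$$F(X)\le\sum_{j=1}^rF(Z^j)+\sum_{i\in U_r}F(\{X_i\}).\tag{4}$$

For $s\in S_i$, let $a_s=\Pr(i\in U_r,\ X_i=s)$, so that $\sum_sa_s\le1$. Let $Z^0$ be the final state when every agent walks down the tree independently according to $P$. This policy is faithful.

For the analysis, select each agent $i$ independently, with probability $a_s/(2\Pr(X_i=s))$ when $Z_i^0=s$. The probability that agent $i$ is selected in state $s$ and no other agent is selected is at least $a_s/4$. These events are disjoint, so
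$$\mathbb E\sum_{i\in U_r}F(\{X_i\})=\sum_sa_sF(\{s\})\le4\,\mathbb EF(Z^0).$$

The required policy uses the $j$-th silent policy with probability $1/K$ for each $j=1,\dots,r$. With the remaining probability, which is at least $4/K$, it uses the policy that produces $Z^0$. A mixture of faithful policies is faithful, and (4) gives the inequality. □

Let $V_{\rm com}(F)$ and $V_{\rm sil}(F)$ be the optimal expected values of the goal reward minus the agents' action costs, over communicating and silent policies respectively.

**Corollary 1** *With independent transitions and observations and a subadditive goal reward,*
$$V_{\rm sil}(F)\le V_{\rm com}(F)\le V_{\rm sil}(KF).$$
*If actions are free, then $V_{\rm com}(F)\le K\,V_{\rm sil}(F)$. In a Dec-MDP, the silent values are attained by deterministic policies that depend only on the current local state and the time.*

**Proof.** Every silent policy can be reproduced by a communicating one. The other inequalities follow from Theorem 2, because faithfulness preserves expected costs.

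For the last claim, start from an optimal deterministic silent policy. When the other agents' policies are fixed, each agent faces a finite-horizon MDP. Replace the local policies one at a time by optimal Markov policies (cf. Goldman & Zilberstein, 2004, Corollary 1). □

## 5. The Value of Communication: Lower Bounds

In this section actions are free, and every agent observes its local state. To bound the value of silent policies, it suffices to consider deterministic ones.

### 5.1 Independent Agents

Fix $d\ge2$ and a prime $q$ with $4d^{15}\le q\le8d^{15}$. For a vector $r$ over $\mathbb F_q$, write $r[x]=\sum_lr_lx^{l-1}$. Our building block adapts the private-coin protocols for testing equality with simultaneous messages (Ambainis, 1996; Babai & Kimmel, 1997).

**Definition 7 (Matrix Group)** *A matrix group consists of $d^2$ agents, indexed by $(j,l)\in\{1,\dots,d\}^2$, that act for two steps.*

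1. *In the first step, agent $(j,l)$ moves to a uniformly random state $(\gamma,x)\in\mathbb F_q^2$.*
2. *In the second, it chooses a vector $v\in\mathbb F_q^d$ and all the entries of a vector $r\in\mathbb F_q^d$ except $r_l$, which is set to $\gamma$. Its final state is $(x,r,v)$.*

*This state conforms to a matrix $c\in\mathbb F_q^{d\times d}$, with rows $c_1,\dots,c_d$, if $r=c_j$ and $v=(c_1[x],\dots,c_d[x])$.*

After one exchange of observations, all the agents can conform to the matrix formed by their values $\gamma$. Without that exchange, even two of them are unlikely to agree.

**Lemma 5** *Under a deterministic silent policy, the probability that some two agents of a matrix group conform to a common matrix is at most $1/(4d^3)$.*

**Proof.** Consider agent $(j,l)$, with final state $(x,r,v)$, and another agent with final state $(x',r',v')$. If they conform to a common matrix, then $r[x']=v_j'$.

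The vector $r$ is independent of $(x',v')$, and $x'$ is uniform. Let $r^*$ be an independent copy of $r$. Since $r_l$ is uniform, $\Pr(r=r^*)\le1/q$. Distinct polynomials of degree less than $d$ agree on at most $d-1$ points. Conditioning on $(x',v')$ and applying the Cauchy–Schwarz inequality gives
$$\Pr(r[x']=v_j')^2\le\Pr(r[x']=r^*[x'])\le d/q.$$
Each pair therefore conforms to a common matrix with probability at most $1/(2d^7)$. There are fewer than $d^4/2$ pairs. □

**Theorem 3** *For every $d\ge2$ and $n\ge d^2$, there is a two-step Dec-MDP with independent transitions and observations, with $n$ agents, $m=d^{O(d)}$ and a goal set $G$, such that:*

1. *A communicating policy finishes in $G$ with certainty.*
2. *Every silent policy has $\mathbb E\,M_G(Z)\le4n/d^2$.*

*Hence, for large $m$ and $n\ge\ln^2m$, the expectation bound of Theorem 1 is optimal up to a constant factor.*

**Proof.** Divide the agents into $\lceil n/d^2\rceil$ matrix groups, of which the last may be incomplete. A state is a goal if, within each group, all agents conform to a common matrix. One exchange suffices to reach a goal.

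By Lemma 5, each group contributes at most $1+d^2/(4d^3)\le2$ to the expected quorum of a silent team. This gives the second claim.

Given a large $m$, take the largest $d$ for which the construction has at most $m$ local states per agent. Then $d=\Theta(\log m/\log\log m)$, and $d^2\le\ln^2m$. □

To gain a third logarithm, we arrange matrix groups in a tree with weights that shrink with depth, in the spirit of the layered instances of Rubinstein and Singla (2026). A silent team will rarely be able to collect substantial reward both at a node and below it.

**Theorem 4** *For every $d\ge2$, there is a two-step Dec-MDP with independent transitions and observations, with $N=d^{O(d)}$ and an XOS goal reward $F$, such that $V_{\rm com}(F)=d^3$ and $V_{\rm sil}(F)\le3$. In particular,*
$$\frac{V_{\rm com}(F)}{V_{\rm sil}(F)}=\Omega\left(\left(\frac{\log N}{\log\log N}\right)^3\right).$$

**Proof.** Take the complete $q$-ary tree with depths $0,\dots,d-1$, and label the children of each node by the elements of $\mathbb F_q$. Place a matrix group at every node $u$. Each of its agents has weight $\mathrm{wt}(u)=q^{-\mathrm{depth}(u)}$, so the total weight of all agents is $d^3$.

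In the second step, an agent at node $u'$ also chooses a symbol $e_u\in\mathbb F_q$ for each proper ancestor $u$. These symbols become part of its final state. Let $\xi(u,u')$ be the label of the child of $u$ that leads to $u'$. For a matrix $c$, we define $c[\xi]$ by reading $c$ as a vector of length $d^2$.

An *assignment* $\mathbf c$ specifies a matrix $c^u$ for every node $u$. A final state of an agent at $u'$ conforms to $\mathbf c$ if it conforms to $c^{u'}$ and
$$e_u=c^u[\xi(u,u')]\quad\text{for every proper ancestor }u.$$
For $B\subseteq\mathcal S$, let $F(B)$ be the maximum over $\mathbf c$ of the total weight of the states in $B$ that conform to $\mathbf c$. This function is XOS, and hence a subadditive goal reward.

There are at most $d^2q^d$ agents, with at most $3q^{3d}$ states each, so $N=d^{O(d)}$. After one exchange, every agent can conform to the assignment formed by the values $\gamma$. Thus $V_{\rm com}(F)=d^3$.

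Now fix a deterministic silent policy and a node $u$. An agent at a node $u'$ strictly below $u$ *supports* a matrix $c$ if its symbol $e_u$ equals $c[\xi(u,u')]$. Call $c$ *popular at $u$* if its supporters weigh at least $\mathrm{wt}(u)$.

The agents strictly below $u$ weigh less than $d^3\mathrm{wt}(u)$, and this weight is divided evenly among the subtrees of its children. Two distinct matrices agree at fewer than $d^2$ labels, so their common supporters weigh at most $d^5\mathrm{wt}(u)/q$. If $2d^3$ matrices were popular, inclusion–exclusion would give their supporters a total weight of at least
$$\left(2d^3-2d^6\cdot d^5/q\right)\mathrm{wt}(u)\ge d^3\,\mathrm{wt}(u),$$
which is impossible. Hence fewer than $2d^3$ matrices are popular at $u$.

Call $u$ *bad* if either of the following holds, and *good* otherwise:

- Two of its agents conform to a common matrix.
- Some agent $(j,l)$ at $u$ has $\gamma=c_{jl}$ for a matrix $c$ that is popular at $u$.

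The popular matrices are determined by the agents below $u$, so they are independent of the values $\gamma$ at $u$. By Lemma 5 and a union bound,
$$\Pr(u\text{ is bad})\le\frac1{4d^3}+\frac{2d^5}q\le\frac1{d^3}.$$
The expected total weight of the agents at bad nodes is therefore at most $1$.

Finally, fix an outcome and any assignment $\mathbf c$. Consider the good nodes that contain an agent conforming to $\mathbf c$. Let $\mathcal T$ consist of those that have no proper ancestor of the same kind. No node of $\mathcal T$ lies below another, so $\sum_{u\in\mathcal T}\mathrm{wt}(u)\le1$.

Each $u\in\mathcal T$ contains exactly one conforming agent $(j,l)$. That agent has $\gamma=c^u_{jl}$, so $c^u$ is not popular at $u$. The conforming agents strictly below $u$ all support $c^u$, and thus weigh less than $\mathrm{wt}(u)$.

Every conforming agent at a good node lies at or below a node of $\mathcal T$. These agents therefore weigh at most $2$ in total, for every $\mathbf c$. Adding the bad nodes gives $V_{\rm sil}(F)\le3$. □

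### 5.2 Common Uncontrollable Features

Goldman and Zilberstein (2004) identified another source of shared information: features, such as the weather, that all agents observe and none controls. Once such a feature affects the local transitions, neither guarantee of Section 4 survives. The example below is modeled on the sum-check protocol (Lund, Fortnow, Karloff, & Nisan, 1992).

**Theorem 5** *For every $n=2^J$ with $J\ge1$, there is a meeting problem with $n$ agents, horizon $J+1$ and $N$ polynomial in $n$, in which the transitions are independent given a common uncontrollable feature with polynomially many values. A communicating team meets with certainty. Under every silent policy, the largest final gathering has expected size at most $2$.*

**Proof.** Choose a prime $q$ between $n^2(J+1)$ and $2n^2(J+1)$. Index the agents by $y\in\{0,1\}^J$. A local state consists of the time and a location in $\mathbb F_q$.

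In the first step, agent $y$ lands at a uniformly random location $\gamma_y$. In step $j+1$ it chooses an action $a\in\mathbb F_q$. A wind $x_j\in\mathbb F_q$ is then drawn uniformly and observed by everyone, and the agent's location changes by $a(x_j-y_j)$.

Communicating agents compute the multilinear polynomial $f$ with $f(y)=\gamma_y$ for all $y$. In step $j+1$, agent $y$ chooses
$$a=f(x_{<j},1,y_{>j})-f(x_{<j},0,y_{>j}).$$
This moves it from $f(x_{<j},y_{\ge j})$ to $f(x_{\le j},y_{>j})$. All the agents finish at $f(x)$.

Under a deterministic silent policy, compare two executions of one agent with the same winds and independent landing sites. The sites coincide with probability $1/q$. If the locations differ by $\Delta\ne0$ before step $j+1$, then afterwards they differ by $\Delta+(a-a')(x_j-y_j)$. The actions $a$ and $a'$ are chosen before $x_j$ is drawn, so this difference vanishes with probability at most $1/q$.

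Let $p_y(z\mid x)$ be the probability that agent $y$ finishes at $z$, given the winds. We have shown that
$$\mathbb E_x\sum_zp_y(z\mid x)^2\le(J+1)/q.$$
Distinct agents are independent given $x$. By the Cauchy–Schwarz inequality, any two finish together with probability at most $(J+1)/q$. The size of the largest gathering is at most one plus the number of such pairs, so its expectation is at most $2$. □

Table 1 summarizes the results.

| Process class | Objective | Worst-case gain from communication | Reference |
|---|---|---|---|
| IT, IO, $n\ge\ln^2m$ | Quorum of a goal set reachable with certainty | $\Theta((\log m/\log\log m)^2)$ | Theorems 1, 3 |
| IT, IO | Subadditive goal reward | $O(\log^3N/(\log\log N)^2)$ and $\Omega(\log^3N/(\log\log N)^3)$ | Theorems 2, 4 |
| IT, IO given a common feature | Largest final gathering | At least $n/2$, with $N=n^{O(1)}$ | Theorem 5 |

Table 1: The ratio between the optimal communicating and silent values when actions are free. IT and IO denote independent transitions and independent observations.

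## 6. Discussion

For independent agents with a subadditive goal reward, the gain from communication is bounded by a polylogarithm of the number of local states. The length of the mission and the language of the messages play no role. When actions are free, the value under free communication overestimates the silent optimum by at most this factor. Conversely, the optimal silent policy is within this factor of every policy that communicates.

The three logarithms have separate sources in the proof. One is lost when the concurrent agents are placed in an order. A second is lost when each agent's predecessors are replaced by imagined ones. The third comes from covering agents whose contributions have very different sizes. Theorem 4 shows that no other method can lower the total exponent.

The results have limits. The upper bounds establish that good silent policies exist, but give no efficient algorithm for finding them. Their constants are large, so they describe asymptotic behavior. A factor of $\log\log N$ also remains between Theorems 2 and 4. Finally, we have treated only the maximization of rewards. We do not know whether a similar bound holds for minimizing a subadditive cost of the final state.
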